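\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{#1} \emph{#2}\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof} }
\newcommand{\qed}{\hfill\vrule height6pt width6pt depth0pt\par\medskip}

\title{How much rationality can a cartel survive?\\ The core of oligopoly games with logit beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study cooperative Cournot games with $n$ identical firms and constant marginal cost. A deviating coalition weights each partition of the outsiders by a logit function of the profit it gives them. Let $\Lambda$ be the logit precision multiplied by the monopoly profit. We show that an intermediate degree of rationality destroys the core. Fix $\eps>0$ and let $n$ be large. If $(2+\eps)n\log n\le\Lambda\le(\frac12-\eps)n^2\log n$, the core is empty for every concave demand function, and neither constant can be improved. Under the weaker assumption $p'+Qp''<0$, the sharp constants are $1/\tau$ and $\tau$, where $\tau=\frac29e^{2/3}$. For $n\ge1000$, no such demand function has a non-empty core both below and above $\Lambda=11n\log n$. Finally, every pattern of empty and non-empty cores on a finite range $3\le n\le L$ occurs for some concave demand function, provided $\Lambda$ is large enough.

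\medskip\noindent\emph{Keywords}: Cooperative game; Cournot market; core; logit beliefs; bounded rationality

\noindent\emph{JEL Classification}: C71, D43, L13
\end{abstract}

\section{Introduction}
Firms that can sign binding agreements have a common interest in acting as a monopoly. The agreement is stable if the monopoly profit can be divided so that no group of firms prefers to leave, that is, if the core is non-empty. A group that leaves must compete with those who stay, so its decision depends on how it expects them to organize.

The classical answers single out one partition of the outsiders. They stay separate in the $\gamma$-core (Chander \& Tulkens 1997), which is non-empty in Cournot markets (Rajan 1989, Chander 2010). They stay together in the $\delta$-core (Hart \& Kurz 1983). Lekeas (2012) and Stamatopoulos (2015) give numbers of outside coalitions that suffice to deter a deviation.

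Another approach gives the deviators a probability distribution over partitions. Lekeas \& Stamatopoulos (2011) use the uniform distribution in a linear market. Lekeas \& Stamatopoulos (2014), whose model we adopt, give each partition a weight $e^{\Pi}$, where $\Pi$ is the outsiders' total profit. For the demand $Q=1-p$ they find a non-empty core when firms are numerous, and they report numerical thresholds for $Q=1-p^b$. They conclude that bounded rationality favors cooperation. Stamatopoulos (2021) and Lekeas \& Stamatopoulos (2026) give sufficient conditions on beliefs in other games with externalities.

A logit rule normally has a precision parameter $\lambda$, which measures how responsive it is to payoffs (McKelvey \& Palfrey 1995). The weight $e^{\Pi}$ sets $\lambda=1$. Since $\Pi$ is an amount of money, the quantity that matters is $\Lambda=\lambda M$, where $M$ is the monopoly profit. We ask for which values of $\Lambda$ the cartel can be stable. To our knowledge this question has not been considered.

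One would expect the answer to depend on demand, since demand determines which partition is most profitable. Our main result, Proposition 2, shows that over a wide range it does not. For large $n$, the core is empty for \emph{every} concave demand function in the window
\[
2\,n\log n\;<\;\Lambda\;<\;\tfrac12\,n^2\log n ,
\]
where both edges are given up to a factor $1+o(1)$. On either side of the window some concave demand function has a non-empty core. We also find the exact constants for the larger class of demand functions with $p'+Qp''<0$. Inside the window, firms are rational enough to expect the outsiders to keep profits high, but not rational enough to expect them to fragment for a very small gain.

Two results complement this one. For a fixed demand function under which industry profit decays at least polynomially in the number of firms, we find the asymptotic value of $\Lambda$ at which the core disappears (Proposition 1). For linear demand it is $\frac32n\log n$, and the first coalitions to block contain about a quarter of the industry. We also show that, for $n\ge1000$, a given market can be stable on one side of $\Lambda=11n\log n$ only (Proposition 3).

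In the second part of the paper we vary the number of firms. We show that once $\Lambda\ge5L^2\log L$, with $L$ large, the set of $n\in\{3,\dots,L\}$ with a non-empty core is completely arbitrary as the concave demand function varies (Proposition 4).

Section 2 describes the model. Section 3 varies the precision and section 4 the number of firms. Section 5 concludes.

\section{The model}
The firms $N=\{1,\dots,n\}$, $n\ge3$, sell a homogeneous good and have the same constant marginal cost $c$. The inverse demand is $p(Q)$, and $P(Q)=p(Q)-c$ is the margin.

\medskip\noindent\emph{Assumptions}

\smallskip\noindent\emph{A1. For some $\bar Q>0$, $P$ is continuous on $[0,\bar Q]$ and twice continuously differentiable on $(0,\bar Q)$, with $P(\bar Q)=0$ and $P\le0$ beyond $\bar Q$.}

\smallskip\noindent\emph{A2. $P'(Q)<0$ on $(0,\bar Q)$.}

\smallskip\noindent\emph{A3. $P'(Q)+QP''(Q)<0$ on $(0,\bar Q)$.}

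\medskip\noindent A3 is the strict form of the condition of Novshek (1985). Let $\D_1$ be the class of functions satisfying A1--A3, and let $\D_0\subset\D_1$ consist of those that are concave on $[0,\bar Q]$.

Denote by $M$ the monopoly profit and by $\pi_j$ the Cournot profit of a firm with $j$ rivals. Then $j$ outside coalitions together earn $\Pi_j=j\pi_j$. A coalition with $s$ members faces $m=n-s$ outsiders. It believes that they form $j$ coalitions with probability
\begin{equation}\label{logit}
f(j)=\frac{K_{m,j}\,e^{\lambda\Pi_j}}{\sum_{i=1}^mK_{m,i}\,e^{\lambda\Pi_i}},\qquad j=1,\dots,m .
\end{equation}
Here $\lambda\ge0$, and the Stirling number $K_{m,j}$ counts the partitions of $m$ objects into $j$ blocks. We write $\Pr$ for probabilities under $f$, and $\log$ for the natural logarithm.

Dividing $P$ by $M$ and multiplying $\lambda$ by $M$ leaves (\ref{logit}) unchanged. Thus only $\Lambda=\lambda M$ and the shape of demand matter. In particular, every value $\Lambda>0$ arises with $\lambda=1$ in a market of suitable size.

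\subsection{The game $(N,v^n)$}
The deviating coalition chooses one quantity $q$. The outsiders know their partition and reply optimally. If $Q_j$ is total output when they form $j$ coalitions, the first-order conditions are
\begin{equation}\label{foc}
Q_j=q-j\frac{P(Q_j)}{P'(Q_j)}\quad(j=1,\dots,m),\qquad
\sum_jf(j)\big[P(Q_j)+qP'(Q_j)\big]=0 .
\end{equation}
As in Lekeas \& Stamatopoulos (2014), we define the worth of the coalition by this system:\footnote{By concavity, (\ref{foc}) is also sufficient for a Bayesian equilibrium if A2 and A3 hold on $(0,2\bar Q)$. The demand functions that we construct are linear near $\bar Q$, so they can be continued in this way when $c$ is large enough.}
\[
v^n(s)=V(m)=q\sum_jf(j)P(Q_j),\qquad v^n(n)=M .
\]
By symmetry and convexity, the core is non-empty exactly when it contains the equal division, that is, when
\begin{equation}\label{core}
V(n-s)\le sM/n\qquad\text{for }s=1,\dots,n-1 .
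\end{equation}

It is convenient to parametrize demand by $t=-QP'/P$. Let $E=-QP''/P'$ be the curvature. A3 says that $E<1$, and concavity says that $E\le0$. The function $-QP'$ is increasing, and it tends to zero at the origin because $P(0)$ is finite. Hence $t$ increases from $0$ to $\infty$ on $(0,\bar Q)$. Write $Q(t)$ for the inverse function, and put $y(t)=Q(t)/t$ and $T(t)=Q(t)P(Q(t))$. Differentiation gives
\begin{equation}\label{ode}
\frac{Q'}{Q}=\frac1{t(1+t-E)},\qquad
\frac{T'}{T}=-(t-1)\frac{Q'}{Q},\qquad
\frac{y'}{y}=-(t-E)\frac{Q'}{Q}.
\end{equation}
So $T$ and $y$ are strictly decreasing on $[1,\infty)$, and $T(t)\to0$ as $t\to\infty$. The Cournot equilibrium with $k$ firms has $t=k$, individual output $y(k)$ and industry profit $T(k)$. Thus $M=T(1)$ and $\pi_j=T(j+1)/(j+1)$.

For $q\in(0,\bar Q)$, the first equation in (\ref{foc}) reads $Q(t_j)(1-j/t_j)=q$. It has a unique root $t_j>j$, which increases with $q$ and with $j$. Define
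\[
Y_j=Q_j-q=jy(t_j),\qquad r_j=t_j-j=\frac q{y(t_j)},\qquad u_j=qP(Q_j)=\frac{r_jT(t_j)}{t_j}.
\]
Then $Y_j$ and $r_j$ increase with $j$, while $u_j$ and $r_j/j=q/Y_j$ decrease. The remaining equations become
\begin{equation}\label{foc2}
\sum_jf(j)u_j(1-r_j)=0,\qquad V(m)=\sum_jf(j)u_j .
\end{equation}
By A2 and A3, each bracket in (\ref{foc}) is strictly decreasing in $q$. It has the sign of $1-r_j$, so it is positive for small $q$ and negative for $q$ near $\bar Q$. Therefore (\ref{foc}) has exactly one solution.

\subsection{An example}
Let $p=10-Q$, $c=0$ and $\lambda=1$. Then $M=25$, $\Pi_j=100j/(j+2)^2$ and
\[
V(m)=100\Big(\frac H{1+H}\Big)^2,\qquad H=\sum_j\frac{f(j)}{j+1}.
\]
Clearly $V(1)=100/9$. For $m=2$ we have $f(2)/f(1)=e^{25/18}>2$, so $H<7/18$ and $V(2)<25/3$. For $m=3$ we have $f(3)/f(1)=e^{8/9}>2$, so $H<1/3$ and $V(3)<25/4$. For $m=4$ we have $f(1)=f(4)$ and $f(2)>f(3)$, so $H>7/24$ and $V(4)>5$.

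By (\ref{core}), the core is non-empty with three or four firms and empty with five. Proposition 1 will show that it is non-empty again for large $n$.

\section{Results}
Throughout the proofs we normalize $M=1$, so that $\lambda=\Lambda$. Put
\[
T_0(t)=\frac{4t}{(t+1)^2},\qquad T_1(t)=\frac{e^{1-1/t}}t,\qquad
\tau_0=\frac12,\qquad\tau_1=\frac29e^{2/3}=0.4328\ldots
\]
The function $T_\kappa$ solves the equation for $T$ in (\ref{ode}) with $E\equiv\kappa$ and $T(1)=1$. Our first lemma is in the spirit of the curvature bounds of Anderson \& Renault (2003).

\stmt{Lemma 1}{Let $\kappa\in\{0,1\}$ and $P\in\D_\kappa$. Then
\begin{equation}\label{gain}
\Pi_2\ge\tau_\kappa M,\qquad\text{and}\qquad\Pi_j-\Pi_i\le\pi_j\,\frac{j-i}{i+1}\quad\text{for }i<j .
\end{equation}
Moreover, $\frac j{j+1}T_\kappa(j+1)\le\tau_\kappa$ for every positive integer $j$.}

\pf Since $E\le\kappa$, (\ref{ode}) gives $T\ge T_\kappa$ on $[1,\infty)$. Hence $\Pi_2\ge\frac23T_\kappa(3)=\tau_\kappa$. The second inequality follows from $\Pi_i\ge\frac i{i+1}T(j+1)$.

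For the last claim put $x=j/(j+1)$. The expression equals $4j/(j+2)^2$ if $\kappa=0$, and $x(1-x)e^x$ if $\kappa=1$. Both decrease for $j\ge2$, and both are smaller at $j=1$ than at $j=2$.\qed

The worth $V(m)$ is not an average of the numbers $\pi_j$, because the coalition does not observe $j$. The next lemma shows that it can be bounded as if it were.

\stmt{Lemma 2}{For every $P\in\D_1$, every distribution $f$ on $\{1,\dots,m\}$ and every $J\in\{1,\dots,m\}$,
\[
\big(1-m\Pr(j>J)\big)\,\pi_J\;\le\;V(m)\;\le\;\pi_J+M\Pr(j<J).
\]}

\pf Put $\eta=\Pr(j>J)$ and $y^*=y(J+1)$. The output $y^*$ maximizes $xP(x+Jy^*)$ over $x$, and the maximum is $\pi_J$.

Suppose first that $r_J\le1$. Then $t_J\le J+1$, so $Y_j\ge Y_J\ge Jy^*$ for $j\ge J$. Hence $u_j\le\pi_J$ for these $j$. Since $u_j\le1$ for all $j$, the upper bound follows. Next, $r_j\le jr_J/J\le m$ for $j>J$. So (\ref{foc2}) gives
\[
(1-\eta)u_J(1-r_J)\le\sum_{j\le J}f(j)u_j(1-r_j)=\sum_{j>J}f(j)u_j(r_j-1)\le\eta u_J(m-1).
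\]
This says that $(1-\eta)r_J\ge1-m\eta$. As $u_J=r_JT(t_J)/t_J\ge r_J\pi_J$, we obtain $V(m)\ge(1-\eta)u_J\ge(1-m\eta)\pi_J$.

Suppose now that $r_J>1$. Then $t_J>J+1$, $q>y^*$ and $Y_J<Jy^*$. By A2 and A3, the function $x\mapsto\sum_jf(j)xP(x+Y_j)$ is concave on $[0,q]$, and by (\ref{foc}) it is stationary at $q$. Its value at $y^*$ is at least $(1-\eta)\pi_J$, which proves the lower bound. Finally, (\ref{foc2}) and $r(2-r)\le1$ give
\[
V(m)=\sum_jf(j)u_j(2-r_j)\le\sum_jf(j)\frac{T(t_j)}{t_j}.
\]
Here $T(t_j)/t_j$ is at most $\pi_J$ for $j\ge J$, and at most $1$ for all $j$.\qed

Taking $J=1$ gives $V(m)\le\pi_1\le M/2$. So \emph{a coalition with $s\ge n/2$ never blocks the equal division.}

We estimate beliefs by comparing the weight of $j$ in (\ref{logit}) with that of another index $i$. This is the usual comparison of energy and entropy for a Gibbs distribution. For $i,j\le m\le n$ and $\rho\in(0,1]$, Lemma A1 in the Appendix gives
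\begin{align}
\log f(j)&\le\Lambda(\Pi_j-\Pi_i)+m\log j,\label{b1}\\
\log f(j)&\le\Lambda(\Pi_j-\Pi_i)+(i-j)\log n+n\log(2/\rho)\qquad\text{if }i\ge\rho n.\label{b2}
\end{align}

\subsection{A fixed demand function}
We begin with one demand function such that $T(t)=O(t^{-\alpha})$ for some $\alpha>0$. This holds whenever $P'$ is bounded near $\bar Q$, since $T=-Q^2P'/t$. It also holds for $Q=1-p^b$ with $b\ge1$ and $c=0$. Let $j^*$ be the largest maximizer of $\Pi_j$ over the positive integers, and define
\[
\Lambda_n=\Big(\frac M{\Pi_{j^*}}-\frac1{j^*}\Big)\,n\log n .
\]

\stmt{Proposition 1}{Let $P\in\D_1$ satisfy $T(t)=O(t^{-\alpha})$ for some $\alpha>0$, and let $0<\eps<1$. For all sufficiently large $n$, the core is non-empty for every $\Lambda\le(1-\eps)\Lambda_n$ and empty for every $\Lambda\ge(1+\eps)\Lambda_n$.}

\pf Write $\Pi^*=\Pi_{j^*}$ and $\sigma=\pi_{j^*}\le1/2$, so that $\Pi^*\Lambda_n=(1-\sigma)n\log n$. Fix $\delta\in(0,1)$. We first prove three estimates as $m\to\infty$. Each is uniform in the stated range of $\Lambda$.

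(a) \emph{For all $\Lambda$, $V(m)\le\sigma+o(1)$.} For $j<j^*$, Lemma A1 gives $f(j)\le K_{m,j}/K_{m,j^*}\le j^m/(j^*)^{m-j^*}\to0$. Apply Lemma 2 with $J=j^*$.

(b) \emph{If $\Lambda\Pi^*\ge(1+\delta)m\log m$, then $V(m)\ge\sigma-o(1)$.} Choose $k\ge j^*$ such that $\Pi_j\le\delta\Pi^*/4$ for $j>k$, and use (\ref{b1}) with $i=j^*$. For $j>k$ we get $\log f(j)\le-(\delta/2)m\log m$. For the finitely many $j$ with $j^*<j\le k$ we get $\log f(j)\le-\Lambda(\Pi^*-\Pi_j)+m\log k$, where $\Pi^*>\Pi_j$. Hence $m\Pr(j>j^*)\to0$, and Lemma 2 applies.

(c) \emph{If $\Lambda\Pi^*\le(1-\delta)m\log m$, then $V(m)=o(1/m)$.} Choose $\beta>0$ with $(1-\beta)(1+\alpha)>1$, and $k$ such that $\Pi_j\le\beta\Pi^*/2$ for $j>k$. The logarithm of the weight $K_{m,j}e^{\Lambda\Pi_j}$ is at most $(1-\delta)m\log m+m\log k$ for $j\le k$. It is at most $(1-\beta/2)m\log m$ for $k<j<m^{1-\beta}$. For $i=\lceil m/\log m\rceil$ it is at least $(m-i)\log i=(1-o(1))m\log m$. So $\Pr(j<m^{1-\beta})=o(1/m)$. Apply Lemma 2 with $J=\lceil m^{1-\beta}\rceil$, for which $\pi_J=O(J^{-1-\alpha})=o(1/m)$.

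Now let $\Lambda\le(1-\eps)\Lambda_n$ and $s<n/2$. If $s\ge(\sigma+\eps/4)n$, then (\ref{core}) follows from (a). Otherwise $m\ge(1-\eps/2)(1-\sigma)n$. Then (c) applies with $\delta=\eps/4$ and gives $V(m)<1/n$. Thus the core is non-empty.

Finally let $\Lambda\ge(1+\eps)\Lambda_n$. Take $0<\delta<\min\{\sigma,\eps/5\}$ and $s=\lfloor(\sigma-\delta)n\rfloor$. Then $m\le(1+2\delta)(1-\sigma)n+1$, so (b) applies and $V(m)>s/n$.\qed

Almost all partitions of $m$ outsiders have about $m/\log m$ blocks (Harper 1967). As the precision rises, beliefs jump from highly fragmented partitions to those with $j^*$ blocks. The jump comes earlier when there are fewer outsiders, which is why large coalitions block first.

Under linear demand $j^*=2$, $\sigma=1/4$ and $\Lambda_n=\frac32n\log n$. Just above $\Lambda_n$, the coalitions that block the equal division have about $n/4$ members. By (b) and (c), single firms start to block only at $\Lambda\sim2n\log n$.

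\subsection{All demand functions}
Proposition 1 fixes demand before $n$ grows. It leaves open the possibility that, for each $n$ and $\Lambda$, some demand function sustains the cartel. Our main result determines when this is so.

\stmt{Proposition 2}{Let $\kappa\in\{0,1\}$, $\tau=\tau_\kappa$ and $0<\eps<1$. There is an $n_0$, depending only on $\eps$, such that the following hold for all $n\ge n_0$.
\begin{itemize}
\item[(i)] If
\[
\frac{1+\eps}\tau\,n\log n\;\le\;\Lambda\;\le\;(1-\eps)\,\tau\,n^2\log n,
\]
then $v^n(1)>M/n$ for every $P\in\D_\kappa$. In particular, the core is empty.
\item[(ii)] Some $P\in\D_\kappa$, which does not depend on $n$, has a non-empty core for every $\Lambda\le\frac{1-\eps}\tau\,n\log n$.
\item[(iii)] Some $P\in\D_\kappa$, which depends on $n$, has a non-empty core for every $\Lambda\ge(1+\eps)\,\tau\,n^2\log n$.
\end{itemize}}

\pf (i) Let $m=n-1$. Choose $\delta\in(0,1/4)$ so small that
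\[
(1+\eps)(\tau-2\delta)>\tau,\qquad\frac{(1+\delta)(1-\eps)}{1-3\delta}\le1-\frac\eps2 .
\]
Call $j\le m$ \emph{deterring} if $\pi_j\le(1+\delta)/n$. We claim that $f(j)\le e^{-n}$ for every deterring $j$, once $n$ exceeds a bound that depends only on $\eps$. Write $x=j/n$, so that $\Pi_j\le(1+\delta)x$.

\emph{Case 1: $x\le\delta$.} Lemma 1 and (\ref{b1}) with $i=2$ give
\[
\log f(j)\le-\Lambda(\tau-2\delta)+n\log n\le-\Big(\frac{(1+\eps)(\tau-2\delta)}\tau-1\Big)n\log n .
\]

\emph{Case 2: $x>\delta$ and $\Lambda\le(1-3\delta)xn^2\log n$.} Take $i=\lfloor(1-\delta)j\rfloor$. Then $i+1\ge(1-\delta)xn$, $j-i\ge\delta^2n$, and $i\ge\delta n/2$ for large $n$. By (\ref{gain}),
\[
\Lambda(\Pi_j-\Pi_i)\le\frac{(1-3\delta)(1+\delta)}{1-\delta}(j-i)\log n\le(1-\delta)(j-i)\log n .
\]
So (\ref{b2}) gives $\log f(j)\le-\delta^3n\log n+n\log(4/\delta)$.

\emph{Case 3: $x>\delta$ and $\Lambda>(1-3\delta)xn^2\log n$.} The upper bound on $\Lambda$ forces $x<(1-\eps)\tau/(1-3\delta)$, so $\Pi_j\le(1-\eps/2)\tau$. Also $\Lambda\ge(\delta/4)n^2\log n$. By (\ref{b1}) with $i=2$,
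\[
\log f(j)\le-(\eps\tau\delta/8)\,n^2\log n+n\log n .
\]

This proves the claim. In particular, not every index is deterring. Let $J$ be the largest one that is not. Lemma 2 yields
\[
V(n-1)\ge(1-n^2e^{-n})\frac{1+\delta}n>\frac1n .
\]

(ii) Choose $\theta\in(\tau,1)$ and then an integer $k\ge2$ such that
\[
\frac{\theta k}{k+1}>\tau,\qquad\frac1\theta-\frac1k\ge\frac{1-\eps/2}\tau .
\]
Apply Lemma A2 in the Appendix to $\widehat T=\max\{T_\kappa,\theta\}$ on $[1,k+1]$. By the last claim of Lemma 1, $\frac j{j+1}\widehat T(j+1)$ has a strict maximum over $j\le k$ at $j=k$, where it equals $\theta k/(k+1)$. For a close enough approximation, therefore, $\Pi_j<\Pi_k<\theta$ for $j<k$. For $j\ge k$, the profit $\Pi_j$ is proportional to $j/(j+2)^2$, which is decreasing. Hence $j^*=k$ and $\Lambda_n\ge(1/\theta-1/k)n\log n$. Since $T(t)=O(1/t)$, Proposition 1 with $\eps/2$ in place of $\eps$ gives the result.

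(iii) Choose $\delta\in(0,1/10)$ with $(1+\delta)^2(1+3\delta)^2\le1+\eps$, and put $\theta=(1+\delta)\tau$. Apply Lemma A2 to $\widehat T=\max\{T_\kappa,\theta\}$ on $[1,n]$, with error $\eta=n^{-4}$. Consider a coalition with $s<n/2$ members, and set
\[
s'=\min\{s,2\},\qquad J=\lceil(1+\delta)\theta n/s'\rceil,\qquad i=\lceil(1+2\delta)\theta n/s'\rceil .
\]
Note that $(1+2\delta)\theta\le0.66$. For large $n$ we thus have $n/5\le i\le m$, $i+1\le(1+3\delta)\theta n$ and $\widehat T(J+1)=\widehat T(i+1)=\theta$. We claim that $f(j)\le e^{-n}$ for all $j<J$.

If $\theta j/(j+1)\le\tau$, then $\Pi_j\le\tau+\eta$ by Lemma 1. So $\Pi_i-\Pi_j\ge\delta\tau/2$ for large $n$, and the claim follows from (\ref{b1}). Otherwise $\widehat T(j+1)=\theta$, again by Lemma 1, and
\[
\Pi_i-\Pi_j\ge\frac{\theta(i-j)}{(i+1)(j+1)}-2\eta\ge\frac{\theta(i-j)}{(i+1)^2}\ge\frac{i-j}{(1+3\delta)^2\theta n^2}.
\]
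It follows that $\Lambda(\Pi_i-\Pi_j)\ge(1+\delta)(i-j)\log n$. Since $i-j\ge\delta\theta n/2$, (\ref{b2}) gives $\log f(j)\le-(\delta^2\theta/2)n\log n+n\log10$. This proves the claim.

By Lemma 2, for large $n$,
\[
V(m)\le\frac{s'(\theta+\eta)}{(1+\delta)\theta n}+ne^{-n}<\frac sn .
\]
Hence (\ref{core}) holds.\qed

The intuition is as follows. The outsiders can always earn $\tau M$ by forming two coalitions. Above the lower edge, a deviating firm therefore disregards partitions that earn much less. A partition that earns this much and still deters the firm must have at least about $\tau n$ blocks. But one more block then adds at most about $M/(\tau n^2)$ to the outsiders' profit, while it divides the number of partitions by a factor of order $n$. The gain outweighs this loss only if $\Lambda/(\tau n^2)$ exceeds $\log n$.

Parts (ii) and (iii) use different demand functions. The next result shows that this is unavoidable, and it does so with explicit constants.

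\stmt{Proposition 3}{Let $n\ge1000$, $k=\lfloor0.3n\rfloor$ and $P\in\D_1$. If $T(k+1)\ge M/3$, the core is empty for every $\Lambda\le11n\log n$. If $T(k+1)<M/3$, it is empty for every $\Lambda\ge11n\log n$.}

\pf Let $m=n-1$. In the first case $\pi_k\ge1/(0.9n+3)\ge1.1/n$. For $n/4\le j<m$, (\ref{gain}) gives $\Pi_{j+1}-\Pi_j\le16/n^2$. By Lemma A1,
\[
\frac{f(j+1)}{f(j)}\le\frac4n\exp\Big(4+\frac{176\log n}n\Big)<\frac34 ,
\]
since the middle expression decreases in $n$ and is below $0.74$ at $n=1000$. Therefore $m\Pr(j>k)\le4n(3/4)^{n/20-1}<0.01$. Lemma 2 gives $V(m)>1/n$.

In the second case, consider any $j$ with $\pi_j\le1.1/n$. If $j<k$, then $\Pi_j\le0.33$. If $j\ge k$, then $\Pi_j\le T(k+1)<1/3$. As $\tau_1-1/3>0.099$, (\ref{b1}) with $i=2$ gives $\log f(j)\le-0.089\,n\log n$, so $f(j)\le n^{-89}$. Lemma 2, applied to the largest $J\le m$ with $\pi_J>1.1/n$, again gives $V(m)>1/n$.\qed

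\stmt{Corollary 1}{If $n\ge1000$ and $\Lambda=11n\log n$, the core is empty for every demand function satisfying A1--A3.}

The proofs of Propositions 1--3 use the worth $V(m)$ only through Lemma 2. The expected profit $\sum_jf(j)\pi_j$ clearly obeys the same two bounds. So these propositions also hold if the coalition observes the partition before it produces, which is the notion of worth in Lekeas \& Stamatopoulos (2026).

\section{The number of firms}
Lekeas \& Stamatopoulos (2014, section 3.2) argue by induction that a non-empty core stays non-empty when a firm is added, whatever the demand. Their step compares a coalition of size $s$ among $n+1$ firms with one of size $s-1$ among $n$ firms. It does not cover $s=1$, and the example in section 2.2 shows that the conclusion can fail. Their result for linear demand and large $n$ remains true, by Proposition 1. We now show that, on a finite range of $n$, concavity of demand places no restriction on the pattern.

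\stmt{Proposition 4}{Let $L$ be a sufficiently large integer, let $\Lambda\ge5L^2\log L$, and let $\mathcal A$ be any subset of $\{3,\dots,L\}$. There is a $P\in\D_0$ such that, for $3\le n\le L$, the core is non-empty if and only if $n\in\mathcal A$.}

\pf All constants in $O(\cdot)$ below are absolute. For $2\le m\le L-1$ define
\[
a_m=\binom m2\exp\Big(-\frac\Lambda{m(m+1)}\Big),\qquad d_m=\Big(1\pm\frac1{3L}\Big)\frac{a_m}{m+1},
\]
with the plus sign exactly when $m+1\in\mathcal A$. The bound on $\Lambda$ gives
\begin{equation}\label{small}
d_m\le a_m\le L^{-3},\qquad\Lambda d_m\le\Lambda Le^{-\Lambda/L^2}\le5L^{-2}\log L .
\end{equation}
When $m$ rises by one, $a_m/(m+1)$ is multiplied by at least $\frac{(m+1)^2}{(m-1)(m+2)}\ge1+\frac1m$. This exceeds $\frac{3L+1}{3L-1}$, so $d_m$ is increasing for every choice of signs.

\emph{Demand.} Let $\widehat T$ equal $1$ on $[1,\frac73]$ and $1-d_m$ on $[m+\frac23,m+\frac43]$, and let it be linear on the gaps between these intervals. It is non-increasing on $[1,L+\frac13]$, and $-\widehat T'/\widehat T\le4L^{-3}$. On $[\frac73,L+\frac13]$ this is smaller than $-T_0'/T_0=\frac{t-1}{t(t+1)}$. Let $P\in\D_0$ be given by Lemma A2 with error $d_2^2$. Then
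\begin{equation}\label{flat}
1-2d_m\le T\le1\ \text{ on }[1,m+\tfrac43],\qquad T=1-d_m+O(a_m^2)\ \text{ on }[m+\tfrac23,m+\tfrac43].
\end{equation}

\emph{Beliefs.} Fix $m$. For $j\le m$ we have $\Lambda\Pi_j=\Lambda j/(j+1)+O(\Lambda d_m)$. A partition with $m-k$ blocks is generated by joining $k$ pairs of firms, so $K_{m,m-k}\le\binom m2^k$. Also
\[
\frac m{m+1}-\frac{m-k}{m-k+1}\ge\frac k{m(m+1)} .
\]
Both inequalities are equalities for $k=1$. By (\ref{small}), $f(m-1)/f(m)=a_m(1+O(L^{-2}\log L))$ and $f(m-k)/f(m)\le2a_m^k$. Consequently
\begin{equation}\label{xi}
\xi:=\sum_j(m-j)f(j)=a_m\big(1+O(L^{-2}\log L)\big),\qquad\Pr(j<m)\le2a_m .
\end{equation}

\emph{Worth.} Consider any $q$ for which $1\le r_m\le4/3$. Since $r_1\ge r_m/m$, all the $t_j$ lie in $[1+1/m,\,m+4/3]$. By (\ref{ode}) and (\ref{flat}),
\[
0\le\log\frac{Q_m}{Q_j}\le m\log\frac{T(t_j)}{T(t_m)}=O(md_m)=O(a_m).
\]
Recall that $u_j=T(t_j)q/Q_j$ and $r_j=jq/(Q_j-q)$, and note that $q/Q_m=r_m/(m+r_m)\le2/5$. It follows that
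\[
u_j=u_m(1+O(a_m)),\qquad r_j=\frac jm\,r_m(1+O(a_m)).
\]
There is no error for $j=m$, and the other indices have total probability $O(a_m)$. Therefore
\[
\sum_jf(j)u_j(1-r_j)=u_m\Big[1-r_m\Big(1-\frac\xi m\Big)+O(a_m^2)\Big],\qquad
\sum_jf(j)u_j=u_m\big(1+O(a_m^2)\big).
\]
The first sum is positive at $r_m=1$ and negative at $r_m=4/3$. So the unique solution of (\ref{foc}) lies in this range, and it has $r_m=1+\xi/m+O(a_m^2)$. Using $u_m=T(t_m)r_m/(m+r_m)$ together with (\ref{small})--(\ref{xi}), we obtain
\[
(m+1)V(m)=1-d_m+\frac\xi{m+1}+O(a_m^2)
=1+\frac{a_m}{m+1}\Big(\mp\frac1{3L}+O(L^{-2}\log L)\Big).
\]
For large $L$, then, $V(n-1)<1/n$ if $n\in\mathcal A$, and $V(n-1)>1/n$ otherwise.

It remains to check coalitions with $s\ge2$. The last display and $V(1)\le1/2$ give $V(m)\le\frac4{3(m+1)}\le\frac2{m+2}\le\frac s{m+s}$. So these coalitions never block the equal division.\qed

The order $L^2\log L$ is the right one: by Proposition 2(i), the statement becomes false if $5$ is replaced by a positive number below $1/2$. Multiplying $P$ by $\Lambda$ gives the following consequence for the original model.

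\stmt{Corollary 2}{Let $\lambda=1$. For every $L\ge3$ and every $\mathcal A\subseteq\{3,\dots,L\}$, there is a concave demand function whose core, for $3\le n\le L$, is non-empty exactly when $n\in\mathcal A$.}

\section{Conclusions}
In a symmetric Cournot market with many firms and logit beliefs, the cartel can be stable when firms are rather insensitive to the outsiders' profits, or when they are extremely sensitive to them. In between, a single firm prefers to leave under every demand function satisfying A1--A3. The order of magnitude of the two edges comes from the number of partitions. The curvature bound on demand affects only the constants.

Our edges are asymptotic, and we have not determined their lower-order terms. The demand functions that are stable above the window are special, since their industry profit stays nearly constant over a long range of entry, and the incentives to deviate in Proposition 4 are very small. It would be interesting to know whether a similar window exists under price competition with differentiated products.

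\section*{Appendix}
The bounds in the first lemma are standard (compare Rennie \& Dobson 1969). We include the short proofs.

\stmt{Lemma A1}{For $1\le j\le m$ we have $j^{m-j}\le K_{m,j}\le\min\{j^m,\,2^mj^{m-j}\}$. For $j<m$ we have $K_{m,j+1}/K_{m,j}\le e^{m/j}/j$. With $M=1$, inequalities (\ref{b1}) and (\ref{b2}) hold.}

\pf Placing the first $j$ objects in distinct blocks and assigning the others freely gives $j^{m-j}$ different partitions. Conversely, a partition is determined by the least elements of its blocks and an assignment of the other objects. This gives $K_{m,j}\le2^mj^{m-j}$.

The number $j!K_{m,j}/j^m$ is the probability that $m$ balls, thrown uniformly into $j$ boxes, leave no box empty. Hence $K_{m,j}\le j^m$. This probability is non-increasing in $j$, as one sees by throwing the contents of the last box into the others. So $K_{m,j+1}/K_{m,j}\le(1+1/j)^m/(j+1)\le e^{m/j}/j$.

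Finally, $f(j)\le e^{\Lambda(\Pi_j-\Pi_i)}K_{m,j}/K_{m,i}$. Inequality (\ref{b1}) follows from $K_{m,i}\ge1$ and $K_{m,j}\le j^m$. Inequality (\ref{b2}) follows from $K_{m,j}\le2^nn^{m-j}$ and $K_{m,i}\ge\rho^nn^{m-i}$.\qed

\stmt{Lemma A2}{Let $\kappa\in\{0,1\}$, $R>1$ and $\eta>0$. Let $\widehat T$ be positive, continuous and piecewise continuously differentiable on $[1,R]$, with $\widehat T(1)=1$ and $0\le-\widehat T'/\widehat T\le-T_\kappa'/T_\kappa$. Then there is a $P\in\D_\kappa$ with $M=1$ such that $|T-\widehat T|\le\eta$ on $[1,R]$ and $T$ is proportional to $T_0$ on $[R,\infty)$.}

\pf Write $\widehat T'/\widehat T=\phi\,T_\kappa'/T_\kappa$, where $0\le\phi\le1$. Approximate $\phi$ in $L^1[1,R]$ by a continuous function $\psi$ with values in $(0,1)$. Let $\chi$ be a continuous function with values in $[0,1]$ and support in $(1,R)$, equal to one on $[1,R]$ except near the endpoints. Define
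\[
E(t)=\chi(t)\Big(1+t-\frac{1+t-\kappa}{\psi(t)}\Big)
\]
on $[1,R]$, and $E=0$ elsewhere. Then $E$ is continuous, $E<1$ and $E\le\kappa$. With $g(t)=1/[t(1+t-E(t))]$, put
\[
Q(t)=\exp\Big(-\int_t^\infty g(x)\,dx\Big),\qquad P(Q(t))=C\exp\Big(-\int_0^txg(x)\,dx\Big).
\]
As $t$ runs from $0$ to $\infty$, $Q$ increases from $0$ to $1$ and $P$ decreases from $C$ to $0$. We have $P'(Q)=-tP/Q$, which is continuously differentiable. So $t$ has the same meaning as in section 2.1, and (\ref{ode}) shows that the curvature is $E$. Thus $P\in\D_\kappa$. Choose $C$ so that $M=1$.

By (\ref{ode}), $T'/T=\psi\,T_\kappa'/T_\kappa$ wherever $\chi=1$, and $|T'/T|\le1$ on $[1,R]$. Hence $T$ is as close to $\widehat T$ as we wish. For $t\ge R$ we have $E=0$, so $T$ is proportional to $T_0$ there.\qed

\section*{References}
\begin{enumerate}
\item Anderson S.P. and R. Renault (2003) Efficiency and surplus bounds in Cournot competition, Journal of Economic Theory, 113, 253--264.
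\item Chander P. (2010) Cores of games with positive externalities, CORE Discussion Paper 2010/4.
\item Chander P. and H. Tulkens (1997) The core of an economy with multilateral environmental externalities, International Journal of Game Theory, 26, 379--401.
\item Harper L.H. (1967) Stirling behavior is asymptotically normal, Annals of Mathematical Statistics, 38, 410--414.
\item Hart S. and M. Kurz (1983) Endogenous formation of coalitions, Econometrica, 51, 1047--1064.
\item Lekeas P.V. (2012) Coalitional beliefs of Cournot network agents, arXiv:1202.4307.
\item Lekeas P.V. and G. Stamatopoulos (2011) Cooperative oligopoly games: a probabilistic approach, arXiv:1107.3197.
\item Lekeas P.V. and G. Stamatopoulos (2014) Cooperative oligopoly games with boundedly rational firms, Annals of Operations Research, 223, 255--272. We refer to the version arXiv:1202.3885.
\item Lekeas P.V. and G. Stamatopoulos (2026) Partition function form games with probabilistic beliefs, arXiv:2605.01521.
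\item McKelvey R. and T.R. Palfrey (1995) Quantal response equilibria for normal form games, Games and Economic Behavior, 10, 6--38.
\item Novshek W. (1985) On the existence of Cournot equilibrium, Review of Economic Studies, 52, 85--98.
\item Rajan R. (1989) Endogenous coalition formation in cooperative oligopolies, International Economic Review, 30, 863--876.
\item Rennie B.C. and A.J. Dobson (1969) On Stirling numbers of the second kind, Journal of Combinatorial Theory, 7, 116--121.
\item Stamatopoulos G. (2015) The core of aggregative cooperative games with externalities, B.E. Journal of Theoretical Economics, doi:10.1515/bejte-2014-0054.
\item Stamatopoulos G. (2021) On the core of economies with multilateral environmental externalities, Journal of Public Economic Theory, 23, 158--171.
\end{enumerate}

\end{document}
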